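# Control Functionals from Arbitrary Scrambled Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control functional accelerates a quasi-Monte Carlo rule by subtracting from the integrand an interpolant fitted on $M$ training points. Oates and Girolami bounded the gain through the fill distance and mesh ratio of these points. For smoothness $\alpha$ and a rule of order $\alpha_L$, their factor is at best $M^{-(\alpha-\alpha_L)/d}$, and they left open the rates under dominating mixed smoothness. We show that in this setting, for any training set that has been scrambled once, the fill distance can be replaced by the dispersion (the volume of the largest empty box), at the cost of a factor $M^{o(1)}$. No separation, equidistribution, algebraic structure or upper bound on $\alpha$ is needed. For good designs the exponent of the gain is multiplied by $d$. For first-order rules, a matching lower bound identifies the best possible gain of every scrambled design, up to $M^{o(1)}$, as a moment of its local dispersion.

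## 1 Introduction

Let $f$ be a continuous function on $[0,1]^d$ with integral $I[f]$. A quasi-Monte Carlo (QMC) rule estimates $I[f]$ by the average $Q[f;v]$ of $f$ over a point set $v$. Standard rules exploit smoothness only up to a fixed order $\alpha_L$, usually $\alpha_L=1$, while $f$ may have a larger and unknown smoothness $\alpha$.

To use this surplus, Oates and Girolami [15] fit a kernel interpolant $f_M$ on a training set $u$ of $M$ points and form the control functional (CF) estimator
$$E[f;u,v]=I[f_M]+Q[f-f_M;v].$$
For a kernel of order $\alpha_U\ge\alpha\ge\alpha_L>d/2$, their main theorem reads
$$|E[f;u,v]-I[f]|\le C\,e_{H^{\alpha_L}}(v)\,h(u)^{\alpha-\alpha_L}\rho(u)^{\alpha_U-\alpha_L}\|f\|_{H^\alpha}.\tag{1}$$
Here $e_H(v)$ is the worst case error of $Q$ in $H$, $h$ is the fill distance and $\rho$ is the mesh ratio. The bound applies to any design, but since $h\ge cM^{-1/d}$ the gain fades quickly with the dimension. The kernel implemented in [15] has as its native space a Sobolev space $SH^\alpha$ of dominating mixed smoothness, where rates near $N^{-\alpha}$ are possible with $N$ evaluations. The rates of CFs in that space are posed there as an open direction.

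For isotropic spaces, the role of the design is well understood. The approximation result behind (1) goes back to [13], and misspecified kernels were studied further in [9, 24]. Krieg and Sonnleitner [11] characterised the quality of an arbitrary design by a norm of its distance function, and our characterisation is modelled on theirs.

For mixed smoothness, full rates are known for particular designs. These include sparse grids [7], random and subsampled points [5, 12], sparse grids corrected by nets [6, 10] and repeated random nets [25]. For integration alone they include higher-order nets [3] and Frolov lattices [23]. Optimal weights for given points were studied numerically in [16]. Small dispersion is known to control trigonometric polynomials with frequencies in a single rectangle [21]. It does not control approximation in $SH^\alpha$, since even the best rank-1 lattices lose half of the exponent [4]. To our knowledge, no sharp geometric counterpart of (1) or of [11] has been available.

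This paper shows that one application of Owen's scrambling [17], which leaves dyadic dispersion unchanged, removes the obstruction for every design. Let $\delta(x)$ be the volume of the largest empty dyadic box containing $x$, and let $D^*$ be the star discrepancy. We construct a kernel, independent of $\alpha$, for which with high probability
$$|E[f;u,v]-I[f]|\le M^{o(1)}\,D^*(v)\,\|\delta^{\alpha-1}\|_{L_2}\,\|f\|_{SH^\alpha}$$
for all $\alpha>1$, all $f$ and all $v$ (Theorem 2). No CF improves on this by more than $M^{o(1)}$ on any design (Theorem 4). For rules of any order $\alpha_L\ge1$ we obtain, in mean square, the mixed form of (1) with $h$ replaced by $\max\delta$ and with no mesh ratio (Theorem 3). One always has $\max\delta\le2h$, and for good designs $\max\delta$ is of order $h^d$.

## 2 Background

**Notation.** The space $SH^\alpha$ is the $d$-fold Hilbert tensor product of $H^\alpha([0,1])$. Constants $C,c>0$ depend only on $d$ and the smoothness indices. Volume is written $|\cdot|$ and $L_p$ norms are written $\|\cdot\|_p$.

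For $g\in SH^1$ and $S\subseteq\{1,\dots,d\}$, let $g_S$ be obtained by differentiating $g$ once in each variable of $S$ and integrating out the others. We regard $g_S$ as a function on the cube and use the equivalent norm $\|g\|_{SH^1}^2=\sum_S\|g_S\|_2^2$.

**Quadrature Error.** Integration by parts in each variable gives
$$g(x)=\sum_S\int g_S(y)\prod_{r\in S}\big(y_r-1\{x_r<y_r\}\big)\,dy .$$
By Cauchy–Schwarz,
$$|g(x)-g(x')|\le C\|x-x'\|^{1/2}\|g\|_{SH^1}.\tag{2}$$
Put $D^*(v)=\sup_y|Q[1_{[0,y)};v]-I[1_{[0,y)}]|$. Expanding the product gives a form of the Koksma–Hlawka inequality:
$$|Q[g;v]-I[g]|\le2^dD^*(v)\sum_S\|g_S\|_1.\tag{3}$$

**Dispersion.** A dyadic box of shape $j\in\mathbb N_0^d$ is a product of half-open dyadic intervals of lengths $2^{-j_r}$. Its volume is $2^{-|j|}$, where $|j|=\sum_rj_r$.

For a design of $M\ge2$ points in $[0,1)^d$, let $\delta(x)$ be the largest volume of a dyadic box that contains $x$ and no design point (zero at the design points). Put
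$$\delta_{\max}=\max_x\delta(x),\qquad\Delta_\gamma=\|\delta^\gamma\|_2\le\delta_{\max}^\gamma,\qquad m=\lceil\log_2M\rceil+1 .$$
If $|j|=m$, at least half of the boxes of shape $j$ are empty. Hence, for $\gamma>0$,
$$\Delta_\gamma^2\ge\tfrac12\,2^{-2\gamma m}.\tag{4}$$

**Scrambling.** Attach an independent uniform sign $\xi_{r,J}$ to each coordinate $r$ and each dyadic interval $J$. The scrambling $\pi$ of [17] flips binary digit $k+1$ of $x_r$ when $\xi_{r,J}=-1$, where $J$ is the interval of length $2^{-k}$ containing $x_r$. It induces a permutation of the boxes of each shape that respects inclusion. The preimage of a given box is uniform among the boxes of its shape.

Throughout, $a=\{a^1,\dots,a^M\}\subset[0,1)^d$ is arbitrary and the training points are $u^n=\pi(a^n)$. Almost surely $a^n\in B$ exactly when $u^n\in\pi(B)$. The function $\delta$ therefore has the same distribution for $u$ as for $a$, so $\delta_{\max}$ and $\Delta_\gamma$ are not random.

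## 3 Methodology

**Choice of Kernel.** We use Alpert's orthonormal basis of $L_2[0,1]$ [1]. It consists of the Legendre polynomials of degree below $m$, together with $m$ functions for each dyadic interval $J$. The latter are supported on $J$, are polynomials of degree below $m$ on each half of $J$, and are orthogonal to all polynomials of degree below $m$ on $J$. They have *level* $i$ if $|J|=2^{-i}$, and the Legendre polynomials have level $0$.

The mean-zero antiderivatives of these functions, together with the constant $1$ (level $-1$), form an orthonormal basis of $H^1$. Their tensor products $\Psi$ form an orthonormal basis of $SH^1$, with levels $i\in\{-1,0,1,\dots\}^d$. For such a level write
$$i_+=(\max(i_r,0))_r,\qquad|i|=|i_+|,\qquad S(i)=\{r:i_r\ge0\}.$$
Let $\Pi_ig$ be the $L_2$ projection of $g_{S(i)}$ onto the products of Alpert functions of levels $i_r$, $r\in S(i)$. Then $g_S=\sum_{S(i)=S}\Pi_ig$, and this sum is orthogonal.

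With $\kappa=\kappa(d)\ge1$ as in Theorem 1 below, set
$$\ell=\big\lceil\kappa\sqrt{m\log_2m}\,\big\rceil,\qquad\Lambda=2^{3\ell d}=M^{o(1)},\qquad F_n=\big|\{x:\max(\delta(x),2^{-m})\ge2^{-n}/\Lambda\}\big| .$$
Our kernel and its native norm are
$$K_*(x,y)=\sum_i\ \sum_{\Psi\text{ of level }i}\frac{\Psi(x)\Psi(y)}{F_{|i|}+2^{-m^2}},\qquad\|g\|_*^2=\sum_i\big(F_{|i|}+2^{-m^2}\big)\|\Pi_ig\|_2^2 .$$
Since $F_n=1$ for $n\ge m$, the kernel is a multiple of the kernel of $SH^1$ plus a finite sum. Its integral in either variable is $(F_0+2^{-m^2})^{-1}$.

As in [15], $f_M$ is the kernel interpolant of $f$ on $u$, so $I[f_M]$ is explicit. Interpolation is an orthogonal projection in the native space, so $\|f-f_M\|_*\le\|f\|_*$.

**Lemma 1.** *For every $\alpha>1$,* $\ \|f\|_*\le Cm^{d/2}\Lambda^{\alpha-1}\Delta_{\alpha-1}\|f\|_{SH^\alpha}$.

*Proof.* Put $\gamma=\alpha-1$. If $m<\alpha$, the claim follows from $\|f\|_*\le2\|f\|_{SH^1}$ and (4), so let $m\ge\alpha$.

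In one variable, vanishing moments and Taylor's formula give $\|\Pi_if\|_2\le2^{-ik}\|f^{(k+1)}\|_2$ for $i\ge1$ and integers $0\le k\le m$. The operators $\Pi_{-1}$ and $\Pi_0$ are contractions from $H^1$ to $L_2$. Interpolating between $k=0$ and $k=\lceil\gamma\rceil$ and taking tensor products, we get
$$\|\Pi_if\|_2\le C2^{-\gamma|i|}\|f\|_{SH^\alpha},$$
with $C$ independent of $m$.

Markov's inequality and (4) give $F_n2^{-2\gamma n}\le3\Lambda^{2\gamma}\Delta_\gamma^2$. We use this for the at most $(m+2)^d$ levels with $|i|\le m$. The other levels satisfy $\sum_{|i|>m}2^{-2\gamma|i|}\le Cm^d2^{-2\gamma m}$, and $2^{-m^2}\le C2^{-2\gamma m}$. Both quantities are at most $Cm^d\Delta_\gamma^2$ by (4). ∎

**Approximation on a Scrambled Design.** The key result concerns functions that vanish on the training set. For a weight $w\ge1$ on the cube, write $\|g\|_w^2=\sum_S\int g_S^2/w$.

**Theorem 1.** *There is $\kappa=\kappa(d)$ with the following property. For every design $a$ there is a random weight $w\ge1$, with $I[w]\le2^\ell$ and $\mathbb E\,w(x)\le2^\ell$ for all $x$, such that with probability at least $1-2^{-m^2}$,*
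$$\|g\|_w\le2^{2\ell d}\|g\|_*\qquad\text{for all }g\in SH^1\text{ vanishing on }u .$$

The proof is given in the Supplement and has three steps. First, the absence of empty boxes implies that the data determine most Haar coefficients. Second, a weight of small mass turns "most" into "all". Third, local averages of derivatives are close to sums of fine Haar coefficients, and scrambling puts random signs into these sums.

**Theory: Worst Case.** Our main result follows.

**Theorem 2.** *Let $a$ be any design. With probability at least $1-2^{-m^2}$, the bound*
$$|E[f;u,v]-I[f]|\le C\Lambda^\alpha\,D^*(v)\,\Delta_{\alpha-1}\,\|f\|_{SH^\alpha}$$
*holds simultaneously for all $\alpha>1$, all $f\in SH^\alpha$ and all finite point sets $v$.*

*Proof.* The error is $Q[g;v]-I[g]$, where $g=f-f_M$ vanishes on $u$. On the event of Theorem 1, Cauchy–Schwarz gives
$$\sum_S\|g_S\|_1\le2^{d/2}I[w]^{1/2}\|g\|_w\le C2^{\ell/2+2\ell d}\|f\|_* .$$
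Now apply (3) and Lemma 1. Since $m\le2^\ell$, we have $2^{\ell/2+2\ell d}m^{d/2}\le\Lambda$. ∎

**Corollary 1.** *Suppose that $M$ is proportional to the total number $N$ of evaluations, that $\delta_{\max}\le M^{-1+o(1)}$ and that $D^*(v)\le N^{-1+o(1)}$. On the event of Theorem 2, the CF estimator has worst case error at most $N^{-\alpha+o(1)}$ in $SH^\alpha$ for every $\alpha>1$. If $D^*(a)\le M^{-1+o(1)}$, one may take $v=u$.*

*Proof.* Only the last claim needs an argument. The discrepancy over dyadic boxes is at most $2^dD^*(a)$, bounds $\delta_{\max}$, and is unchanged by scrambling. Any box $[0,y)$ lies between two unions of at most $m^d$ disjoint dyadic boxes whose volumes differ by at most $d2^{-m}$. Thus $D^*(u)\le(2m)^dD^*(a)+d2^{-m}$. ∎

The exponent $\alpha$ is best possible for the worst case error [7].

*Remark:* Theorem 2 also holds for the interpolant $\tilde f$ of any fixed kernel with native space $SH^\alpha$, such as the product Wendland kernel of [15]. It suffices to apply the theorem to $f-\tilde f$, whose $K_*$-interpolant is zero. The role of $K_*$ is to serve all $\alpha$ at once.

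**Theory: Rules of Higher Order.** For $\alpha_L>1$ we smooth the interpolant. Extend functions to $\mathbb R^d$ by applying, in each variable, a single extension operator that is bounded from $H^s([0,1])$ to $H^s(\mathbb R)$ for every $s\ge0$. Such an operator exists by [20, Ch. VI, Theorem 5] and interpolation. Then delete the frequencies $\omega$ with $\prod_r(1+\omega_r^2)^{1/2}>1/\delta_{\max}$ and restrict to the cube.

The resulting operator $\mathcal S$ is not random. By Plancherel's theorem, for $1\le\alpha_L\le\alpha$,
$$\|f-\mathcal Sf\|_{SH^{\alpha_L}}\le C\delta_{\max}^{\alpha-\alpha_L}\|f\|_{SH^\alpha},\qquad\|\mathcal Sg\|_{SH^{\alpha_L}}\le C\delta_{\max}^{1-\alpha_L}\|g\|_{SH^1}.\tag{5}$$
Let $E_{\mathcal S}$ be the CF estimator with $\mathcal Sf_M$ in place of $f_M$. It depends on neither $\alpha$ nor $\alpha_L$.

**Theorem 3.** *For every design $a$, every fixed $v$ and all $1\le\alpha_L<\alpha$,*
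$$\Big(\mathbb E\sup_{\|f\|_{SH^\alpha}\le1}|E_{\mathcal S}[f;u,v]-I[f]|^2\Big)^{1/2}\le C\Lambda^\alpha\,e_{SH^{\alpha_L}}(v)\,\delta_{\max}^{\alpha-\alpha_L}.$$

*Proof.* Write $e=e_{SH^{\alpha_L}}(v)$ and $\lambda=(Q-I)\circ\mathcal S$. The error equals $(Q-I)[f-\mathcal Sf]+\lambda(f-f_M)$. By (5), the first term is at most $Ce\,\delta_{\max}^{\alpha-\alpha_L}$.

Again by (5), $\lambda$ has a representer $z\in SH^1$ with $\|z\|_{SH^1}\le Ce\,\delta_{\max}^{1-\alpha_L}$. Let $Z$ be the supremum of $\lambda(g)^2$ over all $g$ that vanish on $u$ and have $\|g\|_*\le1$. We always have $Z\le2^{m^2}\|z\|_{SH^1}^2$. On the event of Theorem 1, Cauchy–Schwarz gives $Z\le2^{4\ell d}\sum_S\int z_S^2w$. Hence
$$\mathbb EZ\le(1+2^{4\ell d+\ell})\|z\|_{SH^1}^2 .$$
Finally $|\lambda(f-f_M)|\le Z^{1/2}\|f\|_*$. Lemma 1 and $\Delta_{\alpha-1}\le\delta_{\max}^{\alpha-1}$ complete the proof. ∎

**Theory: Lower Bound.** Define the best acceleration factor of a design by
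$$\mathcal A_\alpha(u)=\inf\ \sup_{v}\ \sup_{\|f\|_{SH^\alpha}\le1}\frac{|E[f;u,v]-I[f]|}{D^*(v)} .$$
The infimum runs over all ways, linear or not, of building an integrable function $f_M$ from the values of $f$ on $u$. If $g$ vanishes on $u$, then $g$ and $-g$ produce the same $f_M$. Therefore, for every $v$,
$$\mathcal A_\alpha(u)\ge\frac{|Q[g;v]-I[g]|}{D^*(v)\,\|g\|_{SH^\alpha}}.\tag{6}$$

**Theorem 4.** *For every design $a$, with probability at least $1-2^{-m^2}$ and for all $\alpha>1$,*
$$c\,m^{-d/2}\Delta_{\alpha-1}\le\mathcal A_\alpha(u)\le C\Lambda^\alpha\Delta_{\alpha-1}.$$
*The lower bound holds for every point set, scrambled or not.*

*Proof.* The upper bound is Theorem 2. Put $\gamma=\alpha-1$, and let $O_j$ be the union of the empty boxes of shape $j$. Then
$$\Delta_\gamma^2\le2^{-2\gamma m}+\sum_{|j|\le m}2^{-2\gamma|j|}|O_j|,$$
and $|O_j|\ge\frac12$ when $|j|=m$. So some $j$ satisfies $2^{-\gamma|j|}|O_j|^{1/2}\ge cm^{-d/2}\Delta_\gamma$.

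Fix a smooth bump $b\ge0$, $b\ne0$, supported in $(0,\frac12)^d$. Let $g$ be the sum of its affine copies on the boxes of $O_j$. Then $g$ vanishes on $u$ and $I[g]=I[b]\,|O_j|$. Moreover $\|g\|_{SH^\alpha}\le C2^{\alpha|j|}|O_j|^{1/2}$, by scaling for integer orders and by the interpolation inequality otherwise.

Let $p$ be $1$ plus the sum of the affine copies of $\prod_r\operatorname{sign}(\frac12-x_r)$ on the same boxes. This is a probability density, and $I[g(p-1)]=I[g]$. Only the box containing $y$ contributes to $\int_{[0,y)}(p-1)$, so this integral has modulus at most $2^{-|j|}$.

A large enough sample $v$ from $p$ therefore has $D^*(v)\le2^{1-|j|}$ and $Q[g;v]-I[g]\ge I[g]/2$. Now (6) gives $\mathcal A_\alpha(u)\ge c2^{-\gamma|j|}|O_j|^{1/2}$. ∎

## 4 Examples

**Lattices.** Scrambling cannot be omitted, as the aliasing argument of [4] shows. Let $a$ be a rank-1 lattice with generator $z$ and $d\ge2$. By the pigeonhole principle there are integers $(k_1,k_2)\ne0$ of modulus at most $\sqrt M$ with $k_1z_1\equiv k_2z_2\pmod M$. Say $|k_1|\ge|k_2|$.

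The function $g=\cos2\pi k_1x_1-\cos2\pi k_2x_2$ vanishes on $a$ and has $\|g\|_{SH^\alpha}\le C|k_1|^\alpha$. A large sample $v$ from the density $1+\cos2\pi k_1x_1$ has $D^*(v)\le1/|k_1|$ and error at least $\frac14$ on $g$. By (6),
$$\mathcal A_\alpha(a)\ge cM^{-(\alpha-1)/2}.$$
Good lattices have $D^*(a)=M^{-1+o(1)}$ [14]. After scrambling, Theorem 4 gives $\mathcal A_\alpha(u)=M^{-(\alpha-1)+o(1)}$, so the exponent doubles.

**Damaged Designs.** Start from a base-2 net of $M_0$ points with bounded quality parameter $t$ [14]. Delete any $k\le M_0/2$ points, add up to $M_0$ points anywhere, and call the result $a$. Its mesh ratio can be arbitrarily large, and its discrepancy can be of order one.

For each shape of volume at least $2^t/M_0$, the empty boxes have total volume at most $k/M_0$. Thus
$$\Delta_{\alpha-1}\le C\big(M^{1-\alpha}+m^{d/2}(k/M)^{\alpha-1/2}\big).$$
The full gain $M^{1-\alpha+o(1)}$ survives whenever $k\le M^{1/(2\alpha-1)}$.

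## 5 Discussion

Under mixed smoothness, the value of a scrambled training set is decided by the volumes of its empty boxes. Theorem 4 determines the exponent of the gain for every design, and one linear estimator attains it for all $\alpha>1$.

The results are asymptotic for fixed $d$. The factor $\Lambda=\exp(O(\sqrt{\log M\log\log M}))$ is large at practical sample sizes, and we make no claim about the conditioning of $K_*$. When all points can be chosen freely, Frolov rules avoid this factor [7, 23]. We do not know whether $\Lambda$ can be reduced to a power of $\log M$, or whether linear scrambling suffices for arbitrary designs.

## Supplementary Text

This section proves Theorem 1. If $3\ell d>m$, then every $F_n$ equals $1$ and $w\equiv1$ works. We therefore assume $3\ell d\le m$.

Write $X\lesssim Y$ for $X\le m^CY$, where $C$ depends on $d$ but not on $\kappa$. Put
$$\varepsilon=\frac{\ell}{4m},\qquad q=\frac1{1-\varepsilon},\qquad T=2^{\ell/8}.$$
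Then $T^{-1}\le T^{-\varepsilon}\le m^{-\kappa^2/32}$. So any fixed positive power of $T^{-\varepsilon}$ absorbs the factor hidden in $\lesssim$ once $\kappa$ is large.

Halving every side of a dyadic box $t$ times divides it into $2^{td}$ cells. Call the box *$t$-filled* if each cell has volume at least $2^{-m}$ and contains a design point. Call it *good* if it is $3\ell$-filled.

For a level $i$, let $U_i$ be the union of the boxes of shape $i_+$ that are not good. Each such box has a cell of volume $2^{-|i|}/\Lambda$ on which $\max(\delta,2^{-m})\ge2^{-|i|}/\Lambda$. Hence
$$|U_i|\le\Lambda F_{|i|}.\tag{7}$$

### Haar Coefficients

In one variable, the Haar function of level $-1$ is the constant $1$. A Haar function of level $j\ge0$ is $+1$ on the left half and $-1$ on the right half of a dyadic interval of length $2^{-j}$, and zero elsewhere.

Let $L=(d+2)m$, and let $\chi$ range over the tensor products with levels in $\{-1,\dots,L-1\}^d$. They span the functions that are constant on dyadic cubes of side $2^{-L}$. Write $B_\chi$ for the supporting box of $\chi$, and $\mathcal F$ for the set of $\chi$ whose box is $\ell$-filled.

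Let the index $\iota$ run over these $\chi$ and over $n=1,\dots,M$. For any design $u$ define
$$\mathcal N(u)=\Big\{c=(c_\iota):\ \sum_\chi c_\chi\chi(u^n)+c_n=0\text{ for all }n\Big\}.$$
Given positive numbers $w_\iota$, set
$$[c]^2=\sum_\iota c_\iota^2/w_\iota,\qquad\sigma_\chi^2=\max\{c_\chi^2:\ c\in\mathcal N(u),\ [c]\le1\}.$$
The next lemma is a weighted relative of the rank bounds for design matrices in [2].

**Lemma S1.** *For every design and all positive $w_\iota$,* $\ \sum_{\chi\in\mathcal F}\sigma_\chi^2\lesssim2^{-\ell/2}\sum_\iota w_\iota$.

*Proof.* Fix $\chi\in\mathcal F$ and choose one design point in each of the $2^{\ell d}$ cells of $B_\chi$. Let $\mu$ be the uniform distribution on these points, and $\nu$ the uniform distribution on $B_\chi$.

A dyadic box $B'$ meets $B_\chi$ either in a union of cells or inside a single layer of cells. In the first case $\mu(B')=\nu(B')$. In the second case both numbers lie in $[0,2^{-\ell}]$.

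Put $R_{\chi\chi'}=\int\chi\chi'\,d(\mu-\nu)$. The product $\chi\chi'$ is a signed sum of at most $2^d$ indicators of dyadic boxes, so $|R_{\chi\chi'}|\le2^{d-\ell}$. Within one level the $\chi'$ have disjoint supports, so the numbers $|R_{\chi\chi'}|$ sum to at most $2$. Put $R_{\chi n}=2^{-\ell d}\chi(u^n)$ for the chosen points, and $R_{\chi n}=0$ otherwise. As there are $(L+1)^d$ levels,
$$\sum_\iota R_{\chi\iota}^2\lesssim2^{-\ell}.$$
Multiply the constraints defining $\mathcal N(u)$ by $\chi(u^n)$ and average over the chosen points. Since $\int\chi\chi'\,d\nu=1\{\chi=\chi'\}$, this gives
$$c_\chi=-\sum_\iota R_{\chi\iota}c_\iota\qquad\text{for all }c\in\mathcal N(u).\tag{8}$$

Let $W=\operatorname{diag}(w_\iota)$, and let $P$ be the orthogonal projection onto $W^{-1/2}\mathcal N(u)$. Then $\sigma_\chi^2=w_\chi P_{\chi\chi}$. Column $\chi$ of $W^{1/2}PW^{1/2}$ belongs to $\mathcal N(u)$, so (8) and Cauchy–Schwarz yield
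$$\sigma_\chi^2\lesssim2^{-\ell/2}\,w_\chi^{1/2}\Big(\sum_\iota w_\iota P_{\iota\chi}^2\Big)^{1/2}.$$
Sum over $\chi\in\mathcal F$, apply Cauchy–Schwarz again, and use $\sum_\chi P_{\iota\chi}^2\le1$. ∎

### Construction of the Weight

A positive function $w$ on the cube determines the numbers
$$w(B)=\int_Bw,\qquad w_\chi=w(B_\chi),\qquad w_n=I[w]/M,$$
and hence $[\,\cdot\,]$ and $\sigma_\chi^2=\sigma_\chi^2(w)$. We choose $w$ by an iteration in the style of Rubio de Francia [19].

**Lemma S2.** *Every design admits a weight $w\ge1$, constant on dyadic cubes of side $2^{-m}$, such that*

*(a) $I[w]\le2^\ell$;*

*(b) $w\ge1/|U_i|$ on $U_i$ whenever $|i|\le m$;*

*(c) $\big(|B|^{-1}\int_Bw^q\big)^{1/q}\lesssim\min_Bw$ for every dyadic box with $|B|\ge2^{-m}$;*

*(d) $\sigma_\chi^2\le w_\chi/T$ for every $\chi\in\mathcal F$.*

*Proof.* Let $w^{(0)}=1+\sum1_{U_i}/|U_i|$, summed over the nonempty $U_i$ with $|i|\le m$. Any set $U$ of volume at least $2^{-m}$ has
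$$\big\|1_U/|U|\big\|_q=|U|^{-\varepsilon}\le2^{\ell/4}.$$
Thus $\|w^{(0)}\|_q\lesssim2^{\ell/4}$. Let $\mathcal E_j$ denote averaging over the boxes of shape $j$, and define
$$\Phi(w)=w^{(0)}+\frac1{3(m+1)^d}\sum_{j\in\{0,\dots,m\}^d}(\mathcal E_jw^q)^{1/q}+T\sum_{\chi\in\mathcal F}\sigma_\chi^2(w)\frac{1_{B_\chi}}{|B_\chi|}.$$
The map $\Phi$ is continuous and order-preserving on the positive functions that are constant on dyadic cubes of side $2^{-m}$, and it maps this set to itself.

The second term has $L_q$ norm at most $\|w\|_q/3$. We have $\sum_\iota w_\iota\lesssim I[w]\le\|w\|_q$. So, by Lemma S1, the third term has norm $\lesssim T2^{\ell/4-\ell/2}\|w\|_q=T^{-1}\|w\|_q$. For large $\kappa$ this is also at most $\|w\|_q/3$.

The iterates of $\Phi$ started from $w^{(0)}$ therefore increase and have norm at most $3\|w^{(0)}\|_q$. They converge to a fixed point $w$, which satisfies (a) for large $\kappa$. Since $w$ dominates each summand of $\Phi(w)$, it satisfies (b), (c) and (d). ∎

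Let $|B|\ge2^{-m}$ and $0\le\varphi\le1$. Property (c) and Hölder's inequality give
$$\frac{w(B)}{|B|}\lesssim\min_Bw,\qquad\int_B\varphi\,w\lesssim w(B)\Big(\frac1{|B|}\int_B\varphi\Big)^{\varepsilon}.\tag{9}$$

We now transport the weight through the scrambling, using its action on Haar functions as in [18]. Apply Lemma S2 to $a$ to obtain a nonrandom weight $w^a$, and set $w=w^a\circ\pi^{-1}$. Then $\mathbb E\,w(x)=I[w]=I[w^a]\le2^\ell$.

Let $\chi$ have level $j$ and box $\prod_rJ_r$. Let $\pi\chi$ be the Haar function of the same level on $\pi(B_\chi)$. Then
$$(\pi\chi)\circ\pi=\xi_\chi\,\chi,\qquad\text{where }\xi_\chi=\prod_{r\in S(j)}\xi_{r,J_r}.$$
Consequently the relations
$$c_{\pi\chi}=\xi_\chi c^a_\chi,\qquad c_n=c^a_n\tag{10}$$
define an isometry from $\mathcal N(a)$ with weight $w^a$ onto $\mathcal N(u)$ with weight $w$. So $w$ satisfies (a)–(d) and (9) for the design $u$.

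### Random Signs

We use the following form of [22, Theorem 1.5]. Let $X_p$ be fixed $d_1\times d_2$ matrices such that $\|\sum X_pX_p^\top\|$ and $\|\sum X_p^\top X_p\|$ are at most $\sigma^2$. For independent uniform signs $\xi_p$ and $\tau>0$,
$$\mathbb P\Big(\Big\|\sum\xi_pX_p\Big\|>\tau\sigma\Big)\le(d_1+d_2)e^{-\tau^2/2}.\tag{11}$$
We iterate this over the coordinates, as is done for the noncommutative Khintchine inequality in [8].

**Lemma S3.** *Let $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_s$, with $0\le s\le d$ and $\#\mathcal P\le2^m$. Let each $\mathcal P_r$ be partitioned into blocks of a common size $n_r\ge2^\ell$, and write $b(p)$ for the block containing $p$. Let $V_r$ be the matrix with entries $\xi_{r,p}n_r^{-1/2}$ in the positions $(b(p),p)$ and zeros elsewhere, where the signs are independent and uniform.*

*Let $A$ be a fixed linear map from a Euclidean space to $\mathbb R^{\mathcal P}$, with $\|A\|\le T^{1/4}$ and all rows of norm at most $T^{-1/4}$. For $\tau\ge1$,*
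$$\mathbb P\big(\|(V_1\otimes\dots\otimes V_s)A\|>\tau^sT^{-1/4}\big)\le2d\,4^me^{-\tau^2/2}.$$

*Proof.* Restricting to the row space, we may assume that the domain has dimension at most $2^m$. For $y\in\mathcal P_{r+1}\times\dots\times\mathcal P_s$, with $e_y$ the standard basis vector, put
$$A_{r,y}=(V_1\otimes\dots\otimes V_r\otimes e_y^\top)A,\qquad\beta_r=\max_y\|A_{r,y}\|.$$
Then $\beta_0\le T^{-1/4}$. Conditionally on $V_1,\dots,V_{r-1}$,
$$A_{r,y}=\sum_{p\in\mathcal P_r}\xi_{r,p}X_p,\qquad X_p=n_r^{-1/2}A_{r-1,(p,y)}\otimes e_{b(p)}.$$

Each of the matrices $V_1,\dots,V_s$ has norm one, so $\sum X_p^\top X_p\preceq2^{-\ell}A^\top A$. The right side has norm at most $2^{-\ell}T^{1/2}\le T^{-1/2}$. The matrix $\sum X_pX_p^\top$ is block diagonal, and each block is an average of matrices $A_{r-1,(p,y)}A_{r-1,(p,y)}^\top$. Its norm is therefore at most $\beta_{r-1}^2$.

By (11) and a union bound over $y$, we have $\beta_r\le\tau\max(\beta_{r-1},T^{-1/4})$ except with probability at most $2\cdot4^me^{-\tau^2/2}$. Apply this for $r=1,\dots,s$. ∎

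**Lemma S4.** *Fix levels $i,j$ with $S(j)=S(i)$ and $\ell\le j_r-i_r<2\ell$ for $r\in S(i)$. Fix numbers $\theta_\chi\in[-1,1]$ for the $\chi$ of level $j$, and let $\tau\ge1$. Except with probability at most $2d\,4^me^{-\tau^2/2}$, every $c\in\mathcal N(u)$ satisfies*
$$\sum_B\frac1{w(B)}\Big(\sum_{B_\chi\subseteq B}\theta_\chi c_\chi\Big)^2\lesssim\tau^{2d}\,T^{-\varepsilon/2}[c]^2 .$$
*Here $B$ runs over the good boxes of shape $i_+$, and $\chi$ over level $j$.*

*Proof.* We may assume that a good box exists, so that $|j|\le m$. Every $\chi$ in the sum lies in $\mathcal F$, because the cells of $B_\chi$ at depth $\ell$ are unions of cells of $B$ at depth $3\ell$.

Condition on the signs $\xi_{r,J}$ with $r\in S(i)$ and $|J|>2^{-j_r}$. They fix the action of $\pi$ on the boxes of shapes $i_+$ and $j_+$. The signs with $|J|=2^{-j_r}$ remain independent and uniform. By (10), we may therefore work with $a$, $w^a$ and $c\in\mathcal N(a)$. The inner sums become $\sum\xi_\chi\theta'_\chi c_\chi$, with fixed $\theta'_\chi=\theta_{\pi\chi}$. We drop the superscript $a$.

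Each $B$ contains $k=2^{|j|-|i|}$ boxes $B_\chi$. Call $\chi$ *heavy* if $w_\chi>T^{1/2}w(B)/k$, and *light* otherwise.

Heavy boxes fill at most a fraction $T^{-1/2}$ of $B$. By (9), their total weight is $\lesssim T^{-\varepsilon/2}w(B)$. By Cauchy–Schwarz, the heavy terms contribute $\lesssim T^{-\varepsilon/2}[c]^2$.

For the light terms, define $A$ on $(\mathcal N(a),[\,\cdot\,])$ by
$$(Ac)_\chi=\theta'_\chi\,(k/w(B))^{1/2}c_\chi$$
when $\chi$ is light and lies in a good box $B$. Put $(Ac)_\chi=0$ for all other $\chi$ of level $j$. Lightness gives $k/w(B)\le T^{1/2}/w_\chi$, so $\|A\|\le T^{1/4}$. By (d), each row has norm at most $T^{1/4}T^{-1/2}=T^{-1/4}$.

For $r\in S(i)$, let $\mathcal P_r$ be the set of dyadic intervals of length $2^{-j_r}$, grouped by their ancestors of length $2^{-i_r}$. The light terms contribute $\|(\bigotimes_rV_r)Ac\|^2$. Outside the exceptional event of Lemma S3, this is at most $\tau^{2d}T^{-1/2}[c]^2$. ∎

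### Proof of Theorem 1

**Coefficients of $g$.** Let $g\in SH^1$ vanish on $u$, and put
$$c_\chi=|B_\chi|^{-1}\int g\chi,\qquad c_n=-\sum_\chi c_\chi\chi(u^n).$$
Then $c\in\mathcal N(u)$. For $\chi$ of level $j$, let $t_\chi$ be the product over $r\in S(j)$ of the hat functions of height one on the sides of $B_\chi$. Integration by parts gives
$$c_\chi=(-\tfrac12)^{\#S(j)}\int g_{S(j)}\,t_\chi.\tag{12}$$
Hence $c_\chi^2/w_\chi\le\int_{B_\chi}g_{S(j)}^2/w$, and each level contributes at most $\|g\|_w^2$ to $[c]^2$.

The number $-c_n$ is the mean of $g$ over the dyadic cube of side $2^{-L}$ containing $u^n$. By (2) and the bound $\max w\le2^{md}I[w]$,
$$c_n^2\le C2^{-L}\|g\|_{SH^1}^2\le C2^{md-L}I[w]\,\|g\|_w^2 .$$
Since $M^22^{md-L}\le1$, we get $\sum_nc_n^2/w_n\le C\|g\|_w^2$. Altogether,
$$[c]^2\lesssim\|g\|_w^2.\tag{13}$$

**Replacing Alpert functions by fine hats.** Rescale a one-dimensional Alpert function to a function $\psi$ on $[0,1]$ with $\|\psi\|_2=1$. The Nikolskii and Markov inequalities give $|\psi|\le Cm$ and $|\psi'|\le Cm^3$ on each half of the interval.

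Let $\tilde\psi$ be piecewise linear on the grid of step $2^{-2\ell}$. Let it equal $0$ at the multiples of $2^{-\ell}$ and equal $\psi$ at the other nodes. Then $|\tilde\psi|\le Cm$. Outside the grid intervals adjacent to multiples of $2^{-\ell}$, which have total length $2^{1-\ell}$, we have $|\psi-\tilde\psi|\le Cm^32^{-2\ell}$. The Faber–Schauder expansion of $\tilde\psi$ contains only hats of levels $\ell,\dots,2\ell-1$, with coefficients of modulus at most $Cm$.

Now fix a level $i$ with $|i|\le m$, and put $S=S(i)$. Each box $B$ of shape $i_+$ carries at most $(2m)^d$ types of Alpert products $\psi_B$, which we normalise by $\int\psi_B^2=|B|$. Rescaling and multiplying the functions $\tilde\psi$ gives $\tilde\psi_B$, supported on $B$, with
$$|\psi_B-\tilde\psi_B|\lesssim1,\qquad\int_B|\psi_B-\tilde\psi_B|\lesssim2^{-\ell}|B|,\qquad\tilde\psi_B=\sum_j\ \sum_{\substack{\chi\text{ of level }j\\B_\chi\subseteq B}}\theta_\chi t_\chi .$$
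Here $j$ runs over the at most $\ell^d$ levels allowed in Lemma S4. The numbers $\theta_\chi$ are not random and satisfy $|\theta_\chi|\lesssim1$. For $S=\emptyset$ we simply have $\psi_B=\tilde\psi_B=1$.

Apply Lemma S4, with the $\theta_\chi$ rescaled, for every $i$, every type and every $j$. The number of applications is $\lesssim1$. Taking $\tau=C_1m$ with $C_1=C_1(d)$ large makes the total failure probability at most $2^{-m^2}$. We work on the complementary event, which does not depend on $g$.

**Good boxes.** By (12), Lemma S4 and (13), each type satisfies
$$\sum_{B\text{ good}}\frac1{w(B)}\Big(\int g_S\tilde\psi_B\Big)^2\lesssim T^{-\varepsilon/2}\|g\|_w^2 .$$
By Cauchy–Schwarz and (9),
$$\Big(\int g_S(\psi_B-\tilde\psi_B)\Big)^2\le\int_B\frac{g_S^2}{w}\int_B(\psi_B-\tilde\psi_B)^2w\lesssim2^{-\ell\varepsilon}\,w(B)\int_B\frac{g_S^2}{w}.$$
So the previous bound also holds with $\psi_B$ in place of $\tilde\psi_B$.

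Orthogonality gives $\int_B(\Pi_ig)^2=|B|^{-1}\sum_{\text{types}}(\int g_S\psi_B)^2$. By (9), $1/w\lesssim|B|/w(B)$ on $B$. Therefore
$$\int_{[0,1)^d\setminus U_i}\frac{(\Pi_ig)^2}{w}\lesssim T^{-\varepsilon/2}\|g\|_w^2.\tag{14}$$

**Remaining terms.** For $|i|\le m$, property (b) and (7) give
$$\int_{U_i}\frac{(\Pi_ig)^2}{w}\le|U_i|\,\|\Pi_ig\|_2^2\le\Lambda\|g\|_*^2.\tag{15}$$
For $|i|>m$ we have $F_{|i|}=1$. Orthogonality and $w\ge1$ then give, for each $S$,
$$\int\frac1w\Big(\sum_{S(i)=S,\ |i|>m}\Pi_ig\Big)^2\le\|g\|_*^2.\tag{16}$$

There are at most $(m+2)^d$ levels with $|i|\le m$. Insert (14)–(16) into $g_S=\sum_{S(i)=S}\Pi_ig$ and use the triangle inequality in $L_2(dx/w)$. This gives
$$\|g\|_w\lesssim T^{-\varepsilon/4}\|g\|_w+\Lambda^{1/2}\|g\|_* .$$
The left side is finite because $w\ge1$. For large $\kappa=\kappa(d)$ the first term on the right can be absorbed, leaving $\|g\|_w\lesssim2^{3\ell d/2}\|g\|_*$. Since $2^\ell\ge m^\kappa$, a large enough $\kappa$ gives $\|g\|_w\le2^{2\ell d}\|g\|_*$. ∎
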